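# Forecasting the Shrinkage of Predictive Distributions from Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian functional linear model, the predictive distribution of a subject's mean response contracts as the predictor is measured more often. We determine how well a sparse study of $n$ subjects can forecast the reduction in predictive variance that $m$ measurements would achieve. We assume uniformly distributed observation times, at least two noisy measurements per subject, a slope function in an $L^2$ ball, and mean and covariance functions with $r\ge2$ bounded derivatives. No eigenvalue conditions are imposed. For $r=2$, the minimax rate is root-$n$ up to $m=n^{7/18}$. It then passes through infinitely many phase transitions, which accumulate at $m=n^{2/5}$, and we find it up to constants in every phase. Beyond this horizon the rate is $n^{-2/5}$ up to logarithms, so that its exponent jumps from $12/25$ to $2/5$. The constant in the $1/m$ shrinkage law can be estimated with uniform consistency when $m$ is polynomially below the horizon, but not when it is polynomially above. The untruncated Wasserstein discrepancy has minimax rate $n^{-2/5}$, up to logarithms, for every $m$. The nonparametric lower bounds all come from one family of Gaussian processes in which a sign is hidden along a cycle of weak correlations.

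## 1. Introduction

### 1.1 General setting and background

Longitudinal studies often relate a scalar outcome $Y$ to a trajectory $X$ that is recorded, with error, at only a few times in $\mathcal T=[0,1]$. Writing $\mu$ and $\Gamma$ for the mean and covariance functions of $X$, the functional linear model (Cai and Hall, 2006; Hall and Horowitz, 2007) is
$$Y=\eta+\epsilon_Y,\qquad \eta=\beta_0+\int_{\mathcal T}\beta(t)\{X(t)-\mu(t)\}\,dt,\qquad \operatorname{var}(\epsilon_Y)=\sigma_Y^2. \tag{1.1}$$
A few measurements do not determine $\eta$. Building on the conditioning approach of Yao, Müller and Wang (2005a,b), Gajardo, Dai and Müller (2021) therefore proposed to report its conditional law, the *predictive distribution*.

For a Gaussian subject measured at random times $\mathbf T=(T_1,\dots,T_m)$, this law is $\mathcal P_m=N(\tilde\eta,v(\mathbf T))$, where $\tilde\eta$ is the best predictor of $\eta$. Its expected variance, and the shrinkage achieved by the $m$ measurements, are
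$$V_m=E\,v(\mathbf T),\qquad Q_m=\operatorname{var}(\eta)-V_m. \tag{1.2}$$
We set $V_\infty=0$. Let $\mathcal W_2$ be the 2-Wasserstein distance and $\mathcal A_x$ the point mass at $x$. Then
$$E\,\mathcal W_2^2(\mathcal P_m,\mathcal A_\eta)=2V_m,\qquad D_m:=E\,\mathcal W_2^2(\mathcal P_m,\mathcal A_Y)=2V_m+\sigma_Y^2. \tag{1.3}$$
The quantity $D_m$ is the Wasserstein discrepancy of Gajardo et al., without their truncation to finitely many principal components. Moving from $m$ to $m'$ measurements lowers it by $2(Q_{m'}-Q_m)$.

Gajardo et al. showed that truncated predictive distributions shrink at rate $1/m$ in squared Wasserstein distance (their Theorem 7). They also estimated $\sigma_Y^2$ and the truncated discrepancy of the observed design (their Theorem 6). Their error bounds depend on eigengaps and are of larger order than $(\log n/n)^{1/3}$. In closing, they suggest using predictive distributions to assess other sampling schemes, a task that also arises when designs are chosen from pilot data (Ji and Müller, 2017).

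This raises the question of how far into the dense regime a sparse study can see. Existing sparse-to-dense theory varies the design of the observed sample. It covers means and covariances (Li and Hsing, 2010; Zhang and Wang, 2016) and the prediction risk of slope estimates (Yan and Yao, 2026). Here the sample stays sparse and the density of the design enters through the target. We know of no earlier minimax results for $Q_m$ or $D_m$ at finite $m$.

### 1.2 Innovation and outline

Under the assumptions of Section 2, and with $\gamma=r/(2r+1)$, we obtain:

1. the minimax rate for $Q_m$, up to constants, when $m\le n^a$ for a fixed $a<\gamma$;
2. the minimax rate, up to logarithms, once $m$ exceeds $n^\gamma$ by a power of $\log n$;
3. the minimax rate for $D_m$, up to logarithms, for all $m$, and the exponent $\gamma$ as the threshold for uniformly consistent estimation of $mV_m$.

The familiar rates for smooth integral functionals have a single elbow (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here every order in the Taylor expansion of $Q_m$ determines the rate on its own range of $m$.

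The closest earlier work concerns explained variance in $d$-dimensional regression with fully observed predictors (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant use chain statistics of order $p$ with error $d^{(p-1)/2}n^{-p/2}$, a quantity that reappears below. They also show that an unknown covariance makes estimation harder. Our estimator uses the idea of higher-order bias correction with a restricted set of resolution levels, due to Robins et al. (2008). Our lower bound uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). It becomes applicable after each subject's data are split into independent Gaussian summands, each carrying a single sign.

Sections 2 and 3 contain the main results. Section 4 describes the least favorable processes, Section 5 constructs the estimator, and Section 6 concludes. Proofs are in the Supplement.

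## 2. Minimax Rates for the Shrinkage as the Planned Design Moves from Sparse to Dense

For $n$ independent subjects following (1.1), we observe $Y_i$ and the pairs $(T_{ij},\tilde X_{ij})$, where $\tilde X_{ij}=X_i(T_{ij})+\epsilon_{ij}$, $j=1,\dots,n_i$. Fix integers $N_0\ge2$ and $r\ge2$ and a constant $B\ge2$. We require the following.

**(X1)** The $n_i$ are nonrandom with $2\le n_i\le N_0$. All observation times, including those of the planned design $\mathbf T$, are i.i.d. uniform on $\mathcal T$. The process $X$ is Gaussian, the measurement errors are i.i.d. $N(0,\sigma^2)$, and $\epsilon_Y\sim N(0,\sigma_Y^2)$. Times, processes and errors are mutually independent.

**(X2)** The functions $\mu$ and $\Gamma$ have all derivatives of total order $0,\dots,r$, and these are bounded by $B$.

**(B1)** $\|\beta\|_{L^2}\le B$, $|\beta_0|\le B$, $\sigma_Y^2\le B$ and $B^{-1}\le\sigma^2\le B$.

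For $r=2$, (X2) is a uniform version of the smoothness condition (A4) of Gajardo et al. All of $\mu,\Gamma,\beta_0,\beta,\sigma^2,\sigma_Y^2$ are unknown. Let $\mathcal M$ be the resulting class of models. For a real functional $F$, define
$$\mathcal R_n(F)=\inf_{\hat F}\sup_{\mathcal M}E|\hat F-F|.$$
Constants $c,C>0$ may depend on $N_0,r,B$, and on the exponent $a$ where one is fixed. They never depend on $n$ or $m$. All statements hold for sufficiently large $n$. Put
$$\gamma=\frac r{2r+1},\qquad \kappa_p=\frac{rp^2}{(2r+1)p-1},\qquad \rho_n(m)=\sup_{p\ge1}\,m^{p-1}n^{-\kappa_p}, \tag{2.1}$$
where $p$ ranges over the integers.

**Theorem 1.** *Suppose that (X1), (X2) and (B1) hold, and fix $0<a<\gamma$. For all $1\le m\le n^a$,*
$$c\,\rho_n(m)\le\mathcal R_n(Q_m)\le C\rho_n(m).$$

Term $p+1$ in (2.1) overtakes term $p$ at $m=n^{a_p}$, where
$$a_p=\kappa_{p+1}-\kappa_p=\gamma-\frac{\gamma}{\{(2r+1)p-1\}\{(2r+1)p+2r\}}. \tag{2.2}$$
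The $a_p$ increase strictly to $\gamma$. Each term therefore dominates on its own range, and there are infinitely many phase transitions. For $r=2$ the first phases are as follows.

| Planned measurements | Minimax rate for $Q_m$ |
|---|---|
| $1\le m\le n^{7/18}$ | $n^{-1/2}$ |
| $n^{7/18}\le m\le n^{25/63}$ | $m\,n^{-8/9}$ |
| $n^{25/63}\le m\le n^{53/133}$ | $m^2n^{-9/7}$ |
| $n^{53/133}\le m\le n^{91/228}$ | $m^3n^{-32/19}$ |

In particular, two measurements per subject suffice to evaluate a design with $n^{7/18}$ measurements at the parametric rate. As $a\uparrow\gamma$, the rate exponent at $m\asymp n^a$ decreases to $\gamma+\gamma/(2r+1)$. The next result shows that it then jumps.

**Theorem 2.** *Suppose that (X1), (X2) and (B1) hold. For all $1\le m\le\infty$,*
$$\mathcal R_n(Q_m)\le Cn^{-\gamma}(\log n)^{10}.$$
*For all $n^\gamma(\log n)^{r+5}\le m\le\infty$,*
$$\mathcal R_n(Q_m)\ge c\,n^{-\gamma}(\log n)^{-(r+3)}.$$

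For $r=2$, the exponent thus exceeds $12/25$ for every $a<2/5$ and equals $2/5$ for every $a>2/5$. We call $n^\gamma$ the *extrapolation horizon*.

## 3. The Wasserstein Discrepancy and the Extrapolation Horizon

By (1.2) and (1.3),
$$V_m=Q_\infty-Q_m,\qquad D_m=\operatorname{var}(Y)+Q_\infty-2Q_m. \tag{3.1}$$
Both quantities involve $Q_\infty$, even when $m$ is small. Since $0\le mV_m\le2B^3$ (Lemma 2), the natural target for the remaining uncertainty is $mV_m$, the constant in the $1/m$ shrinkage law.

**Theorem 3.** *Suppose that (X1), (X2) and (B1) hold.*

*(i) For all $1\le m\le\infty$,*
$$c\,n^{-\gamma}(\log n)^{-(r+7)}\le\mathcal R_n(D_m)\le Cn^{-\gamma}(\log n)^{10}.$$

*(ii) If $0<a<\gamma$, then $\sup_{m\le n^a}\mathcal R_n(mV_m)\to0$. If $a>\gamma$, then $\mathcal R_n(mV_m)\ge c$ for all $n^a\le m<\infty$.*

Part (i) includes $D_\infty=\sigma_Y^2$. For uniform designs and $r=2$, the bound of Gajardo et al. for $\sigma_Y^2$ can therefore be improved to $n^{-2/5}$, up to logarithms and without eigengap conditions. No better exponent holds uniformly over $\mathcal M$.

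For fixed $m$ and $m'$, the difference $D_m-D_{m'}$ is root-$n$ estimable by Theorem 1, although neither discrepancy is. Comparing two sparse designs is easier than evaluating either one.

## 4. Gaussian Processes That Sparse Designs Cannot Tell Apart

Define
$$L_p=n^{p/\{(2r+1)p-1\}},\qquad\text{so that}\qquad L_p^{-rp}=n^{-p/2}L_p^{(p-1)/2}=n^{-\kappa_p}. \tag{4.1}$$
Let $1\le q\le\sqrt n$ be an integer, and put $p=q+1$ and $J=\lceil L_p\rceil$. Choose
$$0<\lambda\le\lambda_q^*:=c_*\,q^{-(r+1)}L_p^{-r}, \tag{4.2}$$
where $c_*>0$ is a sufficiently small constant depending only on $N_0$ and $r$.

Divide $\mathcal T$ into $qJ$ equal cells, and group these into $q$ *layers* of $J$ cells each. Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$. For a cell $\alpha$ with left endpoint $t_\alpha$, put $\psi_\alpha(t)=\sqrt q\,\psi\{qJ(t-t_\alpha)\}$. Given signs $z_\alpha\in\{-1,1\}$, the functions
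$$u_k=\sum_{\alpha\text{ in layer }k}z_\alpha\psi_\alpha,\qquad k=1,\dots,q,$$
are orthonormal and have disjoint supports. Write $\mathbf u=(u_1,\dots,u_q)^T$.

Let $\mathbf G$ be the $q\times q$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-1/2$. For a further sign $\theta$, let $\mathbf g_\theta=\mathbf e_1+\theta\mathbf e_q$, where the $\mathbf e_k$ are coordinate vectors. Consider the model
$$\Gamma(s,t)=\lambda\,\mathbf u(s)^T\mathbf G\,\mathbf u(t),\qquad \beta=q^{-1/2}\,\mathbf u^T\mathbf G^{-1}\mathbf g_\theta, \tag{4.3}$$
with $\mu=0$, $\beta_0=0$, $\sigma^2=1$ and $\sigma_Y^2=1-\operatorname{var}(\eta)$. Then $\operatorname{var}(Y)=1$ and
$$\operatorname{cov}\{X(t),Y\}=\lambda q^{-1/2}\{u_1(t)+\theta u_q(t)\}. \tag{4.4}$$
The response is correlated with the first layer, each layer with the next, and the last layer with the response. Since the $z_\alpha$ are unknown, $\theta$ can be learned only by following this cycle all the way round. Yet $\theta$ affects the shrinkage.

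**Proposition 1.** *Under (4.2), the models (4.3) belong to $\mathcal M$, and $Q_m$ depends on the signs only through $\theta$. Its two values satisfy*
$$Q_m^{+}-Q_m^{-}=\frac{8\lambda}{q(q+1)}\,\chi_m,$$
*where $\chi_\infty=1$ and, for finite $m$, $\chi_m\in[0,1]$ obeys*
$$\Big(1-\frac{Cq^2}m\Big)\Big\{1+\frac{(q+1)^2}{m\lambda}\Big\}^{-q}\le\chi_m\le m\lambda, \tag{4.5}$$
*with $C$ independent of $q$.*

**Proposition 2.** *Under (X1) and (4.2), let $P_\theta$ be the law of the sample when the $z_\alpha$ are independent uniform signs. The total variation distance between $P_{1}$ and $P_{-1}$ is at most $1/2$.*

For fixed $q$, $\lambda=\lambda_q^*$ and large $m\le1/\lambda$, the separation is at least of order $m^{p-1}\lambda^p\asymp m^{p-1}n^{-\kappa_p}$. A cycle of length $p$ thus produces the $p$th phase of Theorem 1. Once $m\lambda$ is large, the factor $(m\lambda)^{p-1}$ saturates, and long cycles produce the jump in Theorem 2.

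## 5. Estimating the Shrinkage by Higher-Order Corrections

Adjoin two points $y,o$ to $\mathcal T$. Set $X(y)=Y$ and $X(o)=1$, and let $H(s,t)=E\{X(s)X(t)\}$ on the enlarged domain. Given $\mathbf T$, list the points $(s_j)=(y,o,T_1,\dots,T_m)$ with weights $(\omega_j)=(1,1,m^{-1/2},\dots,m^{-1/2})$.

For a kernel $F$, let $[F]$ be the matrix with entries $\omega_j\omega_lF(s_j,s_l)$. Its operator norm satisfies $\|[F]\|\le3\|F\|_\infty$. The weighted second moment matrix of the response, the constant and the $m$ measurements is
$$\mathbf H=[H]+(\sigma^2/m)\,\mathbf J,\qquad \mathbf J=\operatorname{diag}(0,0,1,\dots,1).$$
Let $\mathbf H_\circ$ be $\mathbf H$ without its first row and column. Let $\mathbf b$ minimize $\mathbf b^T\mathbf H\mathbf b$ among vectors with first coordinate one, and let $\Psi$ be the minimum. By Gaussianity,
$$\Psi=\sigma_Y^2+v(\mathbf T),\qquad Q_m=\operatorname{var}(Y)-E_{\mathbf T}\Psi, \tag{5.1}$$
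where $E_{\mathbf T}$ integrates over the planned design only.

For $M$ a power of two, let $\varphi_M$ be the following vector of $2+rM$ functions. The first two are the indicators of $y$ and $o$. The others form the orthonormal Legendre basis of piecewise polynomials of degree less than $r$ on $M$ equal cells of $\mathcal T$, and vanish at $y$ and $o$. Put
$$\zeta_{ij}=Y_i\varphi_M(y)+\varphi_M(o)+\tilde X_{ij}\varphi_M(T_{ij}),\qquad H_M(s,t)=\varphi_M(s)^TE(\zeta_{i1}\zeta_{i2}^T)\varphi_M(t).$$
Then $H_M$ is the piecewise polynomial projection of $H$.

Choose powers of two $L\asymp n^{1/(2r+1)}$ and $\bar M\asymp n^{1/(2r)}$. For a fixed integer $P\ge1$, split the subjects into groups $0,\dots,P$ of nearly equal size. Define $\hat H_M^{(j)}$ by replacing $E(\zeta_{i1}\zeta_{i2}^T)$ with its symmetrized average over group $j$.

**Initial estimate.** Let $\hat H=\hat H_L^{(0)}$. Let $\hat\sigma^2$ be the average of $\tilde X_{i1}^2$ over group 0, minus $\int_0^1\hat H(t,t)\,dt$. Form $\hat{\mathbf H}=[\hat H]+(\hat\sigma^2/m)\mathbf J$, the corresponding minimizer $\hat{\mathbf b}$, and $\hat{\mathbf R}=\operatorname{diag}(0,\hat{\mathbf H}_\circ^{-1})$. If $\hat{\mathbf H}_\circ$ has an eigenvalue below $(6B^3m)^{-1}$, or if $|\hat{\mathbf b}|>n$, set $\hat{\mathbf b}=0$ and $\hat{\mathbf R}=0$ instead.

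**First-order term.** For indices $j,l$ of $\mathbf H$, let $U_i^{jl}$ be the product of the two factors obtained by reading $y$ as $Y_i$, $o$ as $1$, and the at most two distinct time indices as $\tilde X_{i1},\tilde X_{i2}$. Let $g_i^{jl}$ be $E_{\mathbf T}(\hat b_j\hat b_l)$ computed with those coordinates of $\mathbf T$ held fixed at $T_{i1},T_{i2}$. Define $\hat\Theta_1$ as the average over group 1 of $\sum_{j,l}\omega_j\omega_lg_i^{jl}U_i^{jl}$.

**Higher-order terms.** Let $F_L=H_L-\hat H$, and let $F_M=H_M-H_{M/2}$ for powers of two $L<M\le\bar M$. Obtain $\hat F_M^{(j)}$ by replacing $H_M$ and $H_{M/2}$ with their estimates from group $j$. For a tuple $\mathbf M=(M_1,\dots,M_p)$ of powers of two in $[L,\bar M]$, put
$$\hat\Theta_{\mathbf M}=\hat{\mathbf b}^T[\hat F^{(1)}_{M_1}]\,\hat{\mathbf R}\,[\hat F^{(2)}_{M_2}]\cdots\hat{\mathbf R}\,[\hat F^{(p)}_{M_p}]\,\hat{\mathbf b}.$$
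For nonempty $I\subset\{1,\dots,p\}$, define a noise level and a signal level by
$$\nu_I=n^{-|I|/2}\Big(\frac{\prod_{j\in I}M_j}{\max_{j\in I}M_j}\Big)^{1/2},\qquad \tau_I=\prod_{j\in I}M_j^{-r}.$$
We *retain* $\mathbf M$ if $\nu_I\le\tau_I$ for every such $I$. With $s_Y^2$ the sample variance of the responses, the estimator is
$$\hat Q_m=s_Y^2-\hat\Theta_1-\sum_{p=2}^P(-1)^{p-1}\sum_{\text{retained }(M_1,\dots,M_p)}E_{\mathbf T}\hat\Theta_{\mathbf M}. \tag{5.2}$$
It attains the rate in Theorem 1 with $P=1$ when $m\le n^{2/7}$, and with a sufficiently large $P=P(a,r)$ otherwise.

## 6. Discussion and Concluding Remarks

A sparse study can evaluate designs far denser than its own, but only up to a point. A subject with $m$ measurements is informative about modes of variation with variance down to about $1/m$. A sparse sample resolves the covariance operator down to about $n^{-\gamma}$. While the first scale is polynomially larger than the second, finitely many bias corrections attain the minimax rate. When the order is reversed, the width of the predictive distribution depends on structure that the study cannot resolve.

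The lower bounds concern uniform risk. The least favorable processes change with $n$ and have small eigenvalues, so faster rates at a fixed model are not excluded. The upper bounds use the known uniform design and known $r$ and $B$, and (5.2) is not designed for computational efficiency. We have not determined the logarithmic factors in Theorems 2 and 3, or the rate for $Q_m$ throughout the window $m=n^{\gamma+o(1)}$.

## Supplement: Proofs and Auxiliary Results

## 7. Main Proofs

The lemmas used here are proved in Section 8.

### 7.1 Proofs of the results in Section 4

**Proof of Proposition 1.** The matrix $\mathbf G$ satisfies
$$(\mathbf G^{-1})_{k1}=\frac{2(q+1-k)}{q+1},\qquad (\mathbf G^{-1})_{kq}=\frac{2k}{q+1},\qquad \lambda_{\min}(\mathbf G)=1-\cos\frac{\pi}{q+1}\ge\frac2{(q+1)^2}.$$
The entries of $\mathbf G^{-1}\mathbf g_\theta$ are thus at most 2 in absolute value. Hence $\|\beta\|_{L^2}\le2$ and $\operatorname{var}(\eta)=\lambda\mathbf g_\theta^T\mathbf G^{-1}\mathbf g_\theta/q\le4\lambda\le1$. The $\psi_\alpha$ have disjoint supports, so the derivatives of $\Gamma$ of order at most $r$ are bounded by $C\lambda q(qJ)^r\le Cc_*$. For small $c_*$ the models therefore lie in $\mathcal M$. Moreover,
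$$Q_\infty^+-Q_\infty^-=\frac{4\lambda}q(\mathbf G^{-1})_{1q}=\frac{8\lambda}{q(q+1)}.$$

For finite $m$, let $\mathbf U$ have rows $\mathbf u(T_j)^T$. Then $\mathbf W=\mathbf U^T\mathbf U$ is diagonal, with entries $w_k=\sum_ju_k(T_j)^2$ that do not depend on the signs. By (4.4) and Gaussian conditioning,
$$Q_m=\frac{\lambda^2}q\,E\,\mathbf g_\theta^T\mathbf U^T(\mathbf I+\lambda\mathbf U\mathbf G\mathbf U^T)^{-1}\mathbf U\mathbf g_\theta=\frac{\lambda^2}q\,E\,\mathbf g_\theta^T(\mathbf I+\lambda\mathbf W\mathbf G)^{-1}\mathbf W\mathbf g_\theta .$$
If $\mathbf W$ is invertible, the last matrix is the inverse of the tridiagonal matrix $\mathbf W^{-1}+\lambda\mathbf G$. By Cramer's rule its $(1,q)$ entry is $(\lambda/2)^{q-1}/\det(\mathbf W^{-1}+\lambda\mathbf G)$. The $(1,q)$ entry of $(\lambda\mathbf G)^{-1}$ is $(\lambda/2)^{q-1}/\det(\lambda\mathbf G)$. Extending to singular $\mathbf W$ by continuity gives the asserted identity with
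$$\chi_m=E\,\frac{\det(\lambda\mathbf W\mathbf G)}{\det(\mathbf I+\lambda\mathbf W\mathbf G)}=E\prod_{k=1}^q\frac{d_k}{1+d_k},$$
where $d_1\le\dots\le d_q$ are the eigenvalues of $\lambda\mathbf W^{1/2}\mathbf G\mathbf W^{1/2}$.

Since $d_1\le\lambda w_1$ and $Ew_1=m$, we have $\chi_m\le m\lambda$. Also $\operatorname{var}(w_k)\le Cqm$, so by Chebyshev's inequality $\min_kw_k\ge m/2$ with probability at least $1-Cq^2/m$. On this event $d_1\ge m\lambda/(q+1)^2$, which proves (4.5). ∎

**Proof of Proposition 2.** Adding observations can only increase the distance, so assume $n_i=N_0$. Let $\theta$ also be an independent uniform sign.

*Splitting the observations.* Condition on the times. The vector $(Y_i,\tilde X_{i1},\dots,\tilde X_{iN_0})$ is centered Gaussian with covariance $\boldsymbol\Lambda_i+\sum_fs_f\mathbf F_f$. Here $\boldsymbol\Lambda_i\succeq\mathbf I$ is diagonal, each $s_f$ is a sign, and each $\mathbf F_f$ is supported on one symmetric pair of off-diagonal entries. Neither $\boldsymbol\Lambda_i$ nor $\mathbf F_f$ depends on the signs. By (4.3) and (4.4), the index $f$ runs over $h=\binom{N_0}2+2N_0$ *links* of three kinds.

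- Each pair of observations, in cells $\alpha$ and $\alpha'$, has an inner link with $s_f=z_\alpha z_{\alpha'}$. Here $\mathbf F_f=0$ unless the two layers are equal or adjacent.
- Each observation, in a cell $\alpha$, has an entry link with $s_f=z_\alpha$. Here $\mathbf F_f=0$ unless $\alpha$ is in layer 1.
- Each observation also has an exit link with $s_f=\theta z_\alpha$. Here $\mathbf F_f=0$ unless $\alpha$ is in layer $q$.

For small $c_*$, the Frobenius norms satisfy $\|\mathbf F_f\|_F\le Cq\lambda\le1/(2h)$. The subject's vector is therefore distributed as a sum of $h$ independent vectors
$$O_f\sim N(0,\boldsymbol\Lambda_i/h+s_f\mathbf F_f).$$
Revealing all $O_f$ can only increase the information about $\theta$.

The two possible covariances $\boldsymbol\Sigma_\pm$ of $O_f$ dominate $\mathbf I/(2h)$. The symmetrized Kullback–Leibler divergence between its two laws is therefore
$$2\operatorname{tr}(\boldsymbol\Sigma_+^{-1}\mathbf F_f\boldsymbol\Sigma_-^{-1}\mathbf F_f)\le8h^2\|\mathbf F_f\|_F^2.$$
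Hence Lemma 1 applies with $\pi_0=Cq^2\lambda^2\le1$. Mark every link independently with probability $\pi_0$, and call it *open* if it is marked and $\mathbf F_f\ne0$. The mutual information $I(\theta;\text{sample})$ is at most the information in the experiment that reveals the times, the open links and their signs.

*Reduction to a path event.* A *crossing* consists of distinct cells $\alpha_1,\dots,\alpha_k$, an open entry link at $\alpha_1$, open inner links joining consecutive cells, and an open exit link at $\alpha_k$. Necessarily $k\ge q$.

Suppose there is no crossing. Flip $\theta$, and flip $z_\alpha$ for every cell that carries an open exit link or is connected to such a cell by open inner links. This involution preserves the prior and all revealed signs, so $\theta$ remains conditionally uniform. Therefore
$$I(\theta;\text{sample})\le P(\text{a crossing exists})\log2 .$$

*Counting crossings.* A crossing through $k$ cells uses $k+1$ distinct links, which are all marked with probability $\pi_0^{k+1}$. There are at most $hn$ choices for the first link. At each junction, the next link starts in one of two ways.

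- It starts at the same observation. There are at most $2h$ choices.
- It starts at another observation. There are at most $2hn$ choices, and the two times must share a cell, which has probability $1/(qJ)$.

The cells of a crossing are distinct. We need thus count only sequences whose junctions involve disjoint sets of observations, and for these the coincidences are independent. Put $x=4hn\pi_0/(qJ)$. Since $qJ\le n$, the expected number of crossings through $k$ cells is at most
$$hn\pi_0\Big\{2h\pi_0\Big(1+\frac n{qJ}\Big)\Big\}^k\le\frac{qJ}4\,x^{k+1}.$$

By (4.1), $nL_p^{-2r}=L_p^{1-1/p}\le J^{1-1/p}$. Hence $x\le Cc_*^2J^{-1/p}\le J^{-1/p}/4$ for small $c_*$. Summing over $k\ge q$ bounds the probability of a crossing by $qJx^p/2\le q4^{-p}/2\le1/32$. Pinsker's inequality now bounds the total variation distance by $\{2I(\theta;\text{sample})\}^{1/2}<1/2$. ∎

If a functional takes the value $F^\pm$ on all models with $\theta=\pm1$, Proposition 2 gives
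$$\mathcal R_n(F)\ge\tfrac12|F^+-F^-|\int\min(dP_1,dP_{-1})\ge\tfrac14|F^+-F^-|.$$
Write $\bar\lambda=2\lambda/\{q(q+1)\}$. By Proposition 1 and (3.1),
$$\mathcal R_n(Q_m)\ge\bar\lambda\chi_m,\qquad \mathcal R_n(V_m)\ge\bar\lambda(1-\chi_m),\qquad \mathcal R_n(D_m)\ge\bar\lambda\,|1-2\chi_m|. \tag{7.1}$$

### 7.2 Proofs of the results in Sections 2 and 3

We first derive an expansion used in all the upper bounds. Put
$$\ell=(\log n)^5,\qquad m_*=\lfloor n^\gamma/\ell^2\rfloor,\qquad \delta=\ell n^{-\gamma}(1+L/m)^{1/2},\qquad \boldsymbol\Delta=\mathbf H-\hat{\mathbf H}.$$
Let $m\le m_*$. Since $L\le m_*$, we have $m\delta\le2/\ell$. On the event $\mathcal E$ of Lemma 3, $\|\boldsymbol\Delta\|\le\delta$. By Lemma 2, the eigenvalue requirement on $\hat{\mathbf H}_\circ$ then holds, with $\|\hat{\mathbf R}\|\le Cm$ and $\|\hat{\mathbf R}\boldsymbol\Delta\|\le1/2$.

The vectors $\mathbf H\mathbf b$ and $\hat{\mathbf H}\hat{\mathbf b}$ are multiples of $\mathbf e_1$, and $\mathbf b-\hat{\mathbf b}$ has first coordinate zero. Thus
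$$\mathbf b-\hat{\mathbf b}=\hat{\mathbf R}\hat{\mathbf H}(\mathbf b-\hat{\mathbf b})=-\hat{\mathbf R}\boldsymbol\Delta\mathbf b,\qquad \Psi=\hat{\mathbf b}^T\mathbf H\mathbf b=\hat{\mathbf b}^T\hat{\mathbf H}\hat{\mathbf b}+\hat{\mathbf b}^T\boldsymbol\Delta\mathbf b .$$
In particular $|\hat{\mathbf b}|\le2|\mathbf b|\le n$, so the estimates are not set to zero on $\mathcal E$. Iterating the first identity gives, on $\mathcal E$,
$$\Big|\Psi-\hat{\mathbf b}^T\mathbf H\hat{\mathbf b}-\sum_{p=2}^P(-1)^{p-1}\hat{\mathbf b}^T\boldsymbol\Delta(\hat{\mathbf R}\boldsymbol\Delta)^{p-1}\hat{\mathbf b}\Big|\le2|\mathbf b|^2\delta(Cm\delta)^P. \tag{7.2}$$

We always have $|\hat{\mathbf b}|\le n$ and $\|\hat{\mathbf R}\|\le Cm$. All terms considered below therefore have second moments bounded by a fixed power of $n$. By the Cauchy–Schwarz inequality and Lemma 3, the complement of $\mathcal E$ contributes $o(n^{-1/2})$ to their expected absolute values. Also $E|\hat{\mathbf b}|^4\le16E|\mathbf b|^4+n^4P(\mathcal E^c)\le C$.

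The sample variance $s_Y^2$ has error $O(n^{-1/2})$. Combining this with Lemma 4, (5.1) and Jensen's inequality gives
$$E|\hat Q_m-Q_m|\le Cn^{-1/2}+E\,1_{\mathcal E}\Big|\Psi-\hat{\mathbf b}^T\mathbf H\hat{\mathbf b}-\sum_{p=2}^P(-1)^{p-1}\sum_{\text{retained }\mathbf M}\hat\Theta_{\mathbf M}\Big|. \tag{7.3}$$
For $P=1$, (7.2) and (7.3) yield
$$E|\hat Q_m-Q_m|\le C\{n^{-1/2}+\ell^2n^{-2\gamma}(m+L)\},\qquad m\le m_*. \tag{7.4}$$

**Proof of Theorem 1.** *Lower bound.* By (2.2), the supremum defining $\rho_n(m)$ is attained at some $p$ bounded in terms of $a$ and $r$. It thus suffices to treat each fixed $p$.

For $p=1$, take $X(t)\equiv\xi\sim N(0,1)$, $\beta_0=0$, $\sigma^2=\sigma_Y^2=1$ and $\beta\equiv b\in\{1,1+n^{-1/2}\}$. Then $Q_m=b^2m/(m+1)$. The Kullback–Leibler divergence between the two samples is at most $1/2$, even if the $\xi_i$ are revealed. Hence $\mathcal R_n(Q_m)\ge cn^{-1/2}$.

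For $p\ge2$, take $q=p-1$ and $\lambda=\lambda_q^*$, so that $m\lambda\le1$. If $m\ge2Cq^2$, with $C$ from (4.5), then (4.5) and (7.1) give
$$\mathcal R_n(Q_m)\ge c\lambda(m\lambda)^{p-1}\ge c\,m^{p-1}n^{-\kappa_p}.$$
For smaller $m$ this bound follows from the case $p=1$, because $\kappa_p\ge1/2$.

*Upper bound.* For $m\le n^{2/7}$, (7.4) is $O(n^{-1/2})$, since $2\gamma\ge4/5$ and $L\le Cn^{1/5}$.

Now let $n^{2/7}<m\le n^a$. Then $\delta\le2\ell n^{-\gamma}$ and $m\delta\le n^{-c}$. Choose $P$ so that the right side of (7.2) has expectation $O(n^{-1/2})$. Condition on group 0 and $\mathbf T$, and work on $\mathcal E$. Let $\mathbf S_M$ be the matrix with rows $\omega_j\varphi_M(s_j)^T$. Since $\bar M\le Cn^{1/4}$, Lemma 3 gives $\|\mathbf S_M\|\le C$ for all $M\le\bar M$, and
$$\|[F_L]\|\le C\ell L^{-r},\qquad \|[F_M]\|\le CM^{-r}\quad(M>L). \tag{7.5}$$
It also gives
$$\Big\|\boldsymbol\Delta-\sum_M[F_M]\Big\|\le3\|H-H_{\bar M}\|_\infty+\frac{|\hat\sigma^2-\sigma^2|}m\le Cn^{-1/2}.$$
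We may therefore replace $\boldsymbol\Delta$ by $\sum_M[F_M]$ in the sum in (7.2), at a cost of $C|\hat{\mathbf b}|^2n^{-1/2}$. The $p$th product becomes $\sum_{\mathbf M}\Theta_{\mathbf M}$, where $\Theta_{\mathbf M}$ is $\hat\Theta_{\mathbf M}$ with each $\hat F^{(j)}_{M_j}$ replaced by $F_{M_j}$.

*Error of one tuple.* Conditioning on the two independent times and using bounded fourth moments gives
$$E(\mathbf x^T\zeta_{i1})^2(\mathbf y^T\zeta_{i2})^2\le C|\mathbf x|^2|\mathbf y|^2$$
for fixed vectors $\mathbf x,\mathbf y$. The polynomial spaces are nested, so $\varphi_{M/2}=\mathbf O\varphi_M$ for a matrix $\mathbf O$ with orthonormal rows. Consequently
$$[\hat F^{(j)}_{M_j}-F_{M_j}]=\mathbf S_{M_j}\mathbf Z_j\mathbf S_{M_j}^T,$$
where the $\mathbf Z_j$ are independent square matrices of order $2+rM_j$ with $E(\mathbf x^T\mathbf Z_j\mathbf y)^2\le C|\mathbf x|^2|\mathbf y|^2/n$. Summing over the columns of any fixed matrix $\mathbf A$ gives
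$$E|\mathbf x^T\mathbf Z_j\mathbf A|^2\le C|\mathbf x|^2\|\mathbf A\|_F^2/n. \tag{7.6}$$

Expand $\hat\Theta_{\mathbf M}-\Theta_{\mathbf M}$ according to the nonempty set $I=\{j_1<\dots<j_k\}$ of positions that carry an estimation error. The term for $I$ has the form $\mathbf x^T\mathbf Z_{j_1}\mathbf A_1\mathbf Z_{j_2}\cdots\mathbf A_{k-1}\mathbf Z_{j_k}\mathbf y$. Its factors $\mathbf x,\mathbf y,\mathbf A_i$ are conditionally fixed and satisfy
$$|\mathbf x||\mathbf y|\prod_i\|\mathbf A_i\|\le C|\hat{\mathbf b}|^2m^{p-1}\prod_{j\notin I}\|[F_{M_j}]\|.$$
The dimensions of $\mathbf A_i$ give $\|\mathbf A_i\|_F^2\le C\min(M_{j_i},M_{j_{i+1}})\|\mathbf A_i\|^2$. Bound each minimum by the member of the pair lying farther from a fixed position in $I$ at which $M_j$ is largest. The product of the minima is then at most $\prod_IM_j/\max_IM_j$. Applying (7.6) $k$ times shows that the term for $I$ has conditional root mean square at most
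$$C|\hat{\mathbf b}|^2m^{p-1}\nu_I\prod_{j\notin I}\|[F_{M_j}]\|.$$

If $\mathbf M$ is retained, then $\nu_I\le\tau_I$ for every $I$. If it is not, the error is $|\Theta_{\mathbf M}|\le C|\hat{\mathbf b}|^2m^{p-1}\prod_j\|[F_{M_j}]\|$, and $\tau_I<\nu_I$ for some $I$. In both cases, by (7.5), the conditional mean absolute error due to $\mathbf M$ is at most
$$C|\hat{\mathbf b}|^2m^{p-1}\,\ell^{\#\{j:\,M_j=L\}}\sum_{I\ne\varnothing}\min(\nu_I,\tau_I)\prod_{j\notin I}M_j^{-r}. \tag{7.7}$$

*Summation over tuples.* Suppose first that $|I|=k<p$. There are $O\{(\log n)^p\}$ tuples, and $M_j^{-r}\le Cn^{-\gamma}$. By Lemma 5, their total contribution to (7.7) is at most
$$C|\hat{\mathbf b}|^2(\ell\log n)^p\,m^{k-1}n^{-\kappa_k}(mn^{-\gamma})^{p-k}\le C|\hat{\mathbf b}|^2\rho_n(m),$$
because $mn^{-\gamma}\le n^{a-\gamma}$.

Now let $|I|=p$. Lemma 5 gives $\min(\nu_I,\tau_I)\le n^{-\kappa_p}e^{-c|x|}$, where $x=(\log(M_j/L_p))_j$ ranges over part of a translate of $(\log2)\mathbb Z^p$. If some $M_j=L$, then $|x|\ge\log(L_p/L)\ge c'\log n$, so the factor $e^{-c|x|/2}$ absorbs the power of $\ell$. The other factor $e^{-c|x|/2}$ has a bounded sum over the lattice. These terms thus contribute at most $C|\hat{\mathbf b}|^2m^{p-1}n^{-\kappa_p}$.

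Taking expectations and substituting into (7.3) completes the proof. ∎

**Proof of Theorem 2.** For $m\le m_*$, (7.4) is at most $Cn^{-\gamma}$. For $m>m_*$, use $\hat Q_{m_*}$. Additional measurements cannot increase $V_m$, so Lemma 2 gives $0\le Q_m-Q_{m_*}\le V_{m_*}\le C\ell^2n^{-\gamma}$. This proves the upper bound.

For the lower bound, take $q=\lceil\log n\rceil$ and $\lambda=\lambda_q^*$. Then $L_p\asymp n^{1/(2r+1)}$, so $\lambda\asymp n^{-\gamma}(\log n)^{-(r+1)}$. If $m\ge n^\gamma(\log n)^{r+5}$, then $q^2/m$ and $q(q+1)^2/(m\lambda)$ tend to zero uniformly in $m$. By (4.5), $\chi_m\ge3/4$, and (7.1) gives the result. ∎

**Proof of Theorem 3.** The upper bounds in both parts follow from (3.1) and Theorem 2.

For the lower bound in (i), keep $q=\lceil\log n\rceil$. If $m\ge n^\gamma(\log n)^{r+5}$, take $\lambda=\lambda_q^*$, for which $\chi_m\ge3/4$. Otherwise take $\lambda=n^{-\gamma}(\log n)^{-(r+5)}/4\le\lambda_q^*$, for which $\chi_m\le m\lambda\le1/4$. In both cases $|1-2\chi_m|\ge1/2$, and (7.1) applies.

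For the lower bound in (ii), note that $\kappa_p/p\to\gamma<a$. Fix $p=q+1\ge2$ with $\kappa_p/p<a$, and take $\lambda=1/(4m)$. This satisfies (4.2) for large $n$, and $\chi_m\le1/4$. By (7.1), $\mathcal R_n(mV_m)\ge3/\{8q(q+1)\}$. ∎

## 8. Auxiliary Results and Proofs

The first lemma is a case of Theorem 3 and Remark 3 in Polyanskiy and Wu (2020). We include a short proof. Lemmas 2–4 assume (X1), (X2) and (B1).

**Lemma 1.** *Let $\theta$ and finitely many signs $s_f$ have any joint law. Given these, let the $O_f$ be independent with densities $p_f^{s_f}$, where $2\,\mathrm{KL}(p_f^+\|p_f^-)\le\pi_0\le1$. Independently for each $f$, let $O_f'$ equal $s_f$ with probability $\pi_0$ and be blank otherwise. Then $I(\theta;(O_f))\le I(\theta;(O_f'))$.*

*Proof.* Fix $f$. For $0<x<1$, put $p_x=xp^++(1-x)p^-$, so that $p_x\ge x(1-x)(p^++p^-)$. Then
$$\frac{\partial^2}{\partial x^2}\mathrm{KL}(p_x\|p_y)=\int\frac{(p^+-p^-)^2}{p_x}\le\frac{2\int(\sqrt{p^+}-\sqrt{p^-})^2}{x(1-x)}\le\frac{\pi_0}{x(1-x)}.$$
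Integrating twice from $x=y$ shows that $\mathrm{KL}(p_x\|p_y)$ is at most $\pi_0$ times the divergence between the Bernoulli laws with means $x$ and $y$.

Let $Z$ collect the other observations, each in either form. Take $x=P(s_f=1\mid\theta,Z)$ and $y=P(s_f=1\mid Z)$, and average. This gives
$$I(\theta;O_f\mid Z)\le\pi_0I(\theta;s_f\mid Z)=I(\theta;O_f'\mid Z).$$
Now replace the observations one at a time. ∎

**Lemma 2.** *For every finite $m$, we have $\mathbf H_\circ\succeq(3B^3m)^{-1}\mathbf I$, $V_m\le2B^3/m$, $|\mathbf b|^2\le Cm$ and $E|\mathbf b|^4\le C$.*

*Proof.* For $\mathbf x=(x_o,\mathbf x')$, put $u=x_o+m^{-1/2}\sum_jx_j'\mu(T_j)$. Then $\mathbf x^T\mathbf H_\circ\mathbf x\ge u^2+|\mathbf x'|^2/(Bm)$ and $x_o^2\le2u^2+2B^2|\mathbf x'|^2$. This proves the first claim.

Let $\tilde X_j$ denote the measurement at $T_j$. Given $X$, the predictor $\beta_0+m^{-1}\sum_j\beta(T_j)\{\tilde X_j-\mu(T_j)\}$ is an average of i.i.d. variables with mean $\eta$. Its mean squared error is at most $m^{-1}\int\beta^2(t)\{\Gamma(t,t)+\sigma^2\}\,dt\le2B^3/m$. This proves the second claim.

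Write $\mathbf b=(1,b_o,\mathbf b')$. The independent errors contribute $\sigma_Y^2+\sigma^2|\mathbf b'|^2/m$ to $\Psi$, so $|\mathbf b'|^2\le Bm\,v(\mathbf T)$. The optimal residual has mean zero, so $|b_o|\le B+B|\mathbf b'|$. Hence $|\mathbf b|^2\le C\{1+mv(\mathbf T)\}\le Cm$.

For $m\ge3$, choose three disjoint sets of $\lfloor m/3\rfloor$ times. The variance $v(\mathbf T)$ is at most the conditional variance from each set. These three variances are independent, with means at most $C/m$. Thus $P\{mv(\mathbf T)>x\}\le(C/x)^3$, and $E|\mathbf b|^4\le C$ follows. For $m<3$, use $|\mathbf b|^2\le Cm$. ∎

**Lemma 3.** *We have $\|H-H_M\|_\infty\le CM^{-r}$. For $m\le m_*$ there is an event $\mathcal E$, determined by group 0 and $\mathbf T$, with $P(\mathcal E^c)\le Ce^{-c(\log n)^2}$, on which*
$$\|\mathbf S_M\|^2\le C\Big\{1+\frac{M(\log n)^2}m\Big\}\quad\text{for all powers of two }M\le\bar M,$$
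$$|\hat\sigma^2-\sigma^2|\le\ell n^{-\gamma},\qquad \|[H_L-\hat H]\|\le\delta,\qquad \|\boldsymbol\Delta\|\le\delta .$$

*Proof.* On $\mathcal T$ we have $H(s,t)=\Gamma(s,t)+\mu(s)\mu(t)$, $H(o,t)=\mu(t)$ and $H(y,t)=\int\Gamma(t,s)\beta(s)\,ds+\beta_0\mu(t)$. All three have $r$ bounded derivatives. The projections on each cell are uniformly bounded in the supremum norm and reproduce polynomials of degree less than $r$. Taylor's theorem gives the first claim.

By Chernoff's bound, a given cell at level $M$ contains more than $2m/M+(\log n)^2$ planned times with probability at most $e^{-(\log n)^2}$. After a permutation of rows, $\mathbf S_M$ is block diagonal by cells, and $|\varphi_M(t)|^2\le CM$. A union bound over cells and levels gives the bound on $\|\mathbf S_M\|$.

Condition on such a design. Write $\mathbf S=\mathbf S_L$, so that $\|\mathbf S\|_F^2\le CL$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $N$ i.i.d. $d\times d$ matrices $\mathbf Z$ satisfy $\|\mathbf Z\|\le u$ and $\|E\mathbf Z\mathbf Z^T\|,\|E\mathbf Z^T\mathbf Z\|\le w$. Then, with probability at least $1-2de^{-t}$, their average is within $C\{(wt/N)^{1/2}+ut/N\}$ of its mean.

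Apply this with $t=(\log n)^2$ to $\mathbf S\zeta_{i1}\zeta_{i2}^T\mathbf S^T$, set to zero unless $|Y_i|,|\tilde X_{i1}|,|\tilde X_{i2}|\le\log n$. By Gaussian tail bounds, the chance that any summand is changed and the change in its mean are both $O(e^{-c(\log n)^2})$. We may take $u=CL\|\mathbf S\|^2(\log n)^2$. On the truncation event, for unit vectors $\mathbf x$,
$$|\mathbf S\zeta_{i2}|^2(\mathbf x^T\mathbf S\zeta_{i1})^2\le C(\log n)^4\{1+|\mathbf S\varphi_L(T_{i2})|^2\}\{1+(\mathbf x^T\mathbf S\varphi_L(T_{i1}))^2\}.$$
Independence of the times and orthonormality give $w=CL\|\mathbf S\|^2(\log n)^4$. Since $\|\mathbf S\|(L/n)^{1/2}=O(n^{-3/10})$, the square root term dominates, and
$$\|[H_L-\hat H]\|\le C(\log n)^3\|\mathbf S\|(L/n)^{1/2}\le C(\log n)^4n^{-\gamma}(1+L/m)^{1/2}.$$

Finally, $\hat\sigma^2$ averages the variables $\tilde X_{i1}^2-\tilde X_{i1}\tilde X_{i2}\varphi_L(T_{i1})^T\varphi_L(T_{i2})$. They have mean $\sigma^2+O(L^{-r})$ and second moment at most $CL$, and after truncation they are bounded by $CL(\log n)^2$. The scalar Bernstein inequality gives $|\hat\sigma^2-\sigma^2|\le Cn^{-\gamma}\log n$ with the required probability. The remaining bound follows from
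$$\boldsymbol\Delta=[H-H_L]+[H_L-\hat H]+(\sigma^2-\hat\sigma^2)\mathbf J/m.\qquad∎$$

**Lemma 4.** *Given group 0, $\hat\Theta_1$ has mean $E_{\mathbf T}(\hat{\mathbf b}^T\mathbf H\hat{\mathbf b})$ and variance at most $Cn^{-1}E_{\mathbf T}|\hat{\mathbf b}|^4$.*

*Proof.* Given $T_{i1},T_{i2}$, the mean of $\omega_j\omega_lU_i^{jl}$ is the entry $\mathbf H_{jl}$ evaluated at these times. That entry depends on no other coordinate of $\mathbf T$, which proves the claim about the mean.

The conditional second moments of $U_i^{jl}$ are bounded. By Jensen's inequality, $g_i^{jl}U_i^{jl}$ therefore has second moment at most $CE_{\mathbf T}(\hat b_j^2\hat b_l^2)$. By the Minkowski and Cauchy–Schwarz inequalities, each summand of $\hat\Theta_1$ has root mean square at most
$$C\sum_{j,l}\omega_j\omega_l\{E_{\mathbf T}(\hat b_j^2\hat b_l^2)\}^{1/2}\le3C(E_{\mathbf T}|\hat{\mathbf b}|^4)^{1/2}.\qquad∎$$

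**Lemma 5.** *If $|I|=1$, then $\nu_I=n^{-\kappa_1}$. If $|I|=k\ge2$ and $x=(\log(M_j/L_k))_{j\in I}$, then $\min(\nu_I,\tau_I)\le n^{-\kappa_k}e^{-c_k|x|}$, where $c_k>0$ depends only on $k$ and $r$.*

*Proof.* The first statement holds because $\kappa_1=1/2$. For the second, let $\bar x$ be the mean of the coordinates of $x$. By (4.1),
$$\log(n^{\kappa_k}\tau_I)=-rk\bar x,\qquad \log(n^{\kappa_k}\nu_I)=\tfrac12\Big\{(k-1)\bar x-\big(\max_jx_j-\bar x\big)\Big\}.$$
The first expression is negative if $\bar x>0$. The second is negative if $\bar x\le0$ and $x\ne0$. Their minimum is continuous and positively homogeneous in $x$. By compactness of the unit sphere, it is at most $-c_k|x|$. ∎
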